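\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact constants of weighted diagonal dominance for interpolation with $L$-splines of order $4$ with real constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolation with $L$-splines of order $4$ with constant coefficients leads to a tridiagonal matrix $R$. Kounchev, Render and Tsachev proved that $R$ is strictly diagonally dominant for sufficiently small steps if the two quadratic factors of $L$ have real coefficients, and for all steps if the frequencies are $(a,-a,-b,b)$ with $a,b$ real. For real quadratic factors we show that $R$ is strictly diagonally dominant with explicit weights whenever the steps are shorter than the half periods of the oscillating solutions, and we find the best dominance factor for each such bound on the steps. For real frequencies and arbitrary knots this factor has a closed form and lies in $[1/2,1/\sqrt2]$. Without weights, we give an explicit small-step estimate for arbitrary complex frequencies, and we determine all real frequencies for which the cubic factor $1/2$ holds for all knots.
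\end{abstract}

\section{Introduction}

Cubic spline interpolation at $n$ knots needs only $O(n)$ operations. It comes down to a tridiagonal system in which every diagonal entry is at least twice the sum of the other entries of its row. For data with an exponential or oscillating trend one often replaces $d^4/dt^4$ by another operator $L$, see \cite{RS}. Such operators also govern the Fourier coefficients of polysplines \cite{K}. In that application infinitely many operators occur at once, so the estimates should be uniform in $L$.

For a vector of \emph{frequencies} $\Lambda=(\lambda_0,\lambda_1,\lambda_2,\lambda_3)\in\mathbb C^4$ put
\[
L_1=\Big(\frac d{dt}-\lambda_0\Big)\Big(\frac d{dt}-\lambda_1\Big),\quad
L_2=\Big(\frac d{dt}-\lambda_2\Big)\Big(\frac d{dt}-\lambda_3\Big),\quad L=L_1L_2 .
\]
Let $t_1<\dots<t_n$, $n\ge3$, and $h_j=t_{j+1}-t_j$. An \emph{$L$-spline} is a function $g\in C^2[t_1,t_n]$ with $Lg=0$ between the knots. It is \emph{natural} if $L_1g(t_1)=L_1g(t_n)=0$. In \emph{clamped} interpolation $g'(t_1)$ and $g'(t_n)$ are prescribed instead. Suppose that all steps $h_j$ are smaller than
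\[
\delta=\min\Big\{\frac{2\pi}{|\Im(\lambda_1-\lambda_0)|},\ \frac{2\pi}{|\Im(\lambda_3-\lambda_2)|}\Big\}\in(0,\infty].
\]
Kounchev, Render and Tsachev \cite{KRT} showed that the values $L_1g(t_j)$ of a natural interpolant solve a linear system with a tridiagonal matrix $R$, which we recall in Section 2. Most of our results use the following assumption. Every $L$ with real coefficients satisfies it once the frequencies are suitably ordered.

\begin{condition}\label{C}
Each of the pairs $(\lambda_0,\lambda_1)$ and $(\lambda_2,\lambda_3)$ consists of two real numbers or of two complex conjugate numbers.
\end{condition}

\begin{definition}
For a square matrix $S$ and positive weights $w=(w_j)$ let
\[
\mu(S,w)=\max_j\frac{\sum_{i\ne j}|S_{j,i}|\,w_i}{|S_{j,j}|\,w_j},
\]
with the value $\infty$ if a diagonal entry vanishes. For $0<\Delta<\delta$ put
\[
M_\Lambda(\Delta)=\sup\ \mu(R,\mathbf 1),\qquad
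\theta_\Lambda(\Delta)=\sup\ \inf_w\mu(R,w),
\]
where the suprema run over all partitions with $\max h_j\le\Delta$. For real $\Lambda$ we write $M_\Lambda$ and $\theta_\Lambda$ for the suprema over all partitions.
\end{definition}

Thus $\mu(R,\mathbf 1)<1$ is strict diagonal dominance, and $\mu(R,w)<1$ is strict diagonal dominance after a rescaling of the unknowns (the $H$-matrix property, see \cite{V}). The two serve the algorithm equally well, since Gaussian elimination without pivoting commutes with such a rescaling.

The closest earlier results are the two main theorems of \cite{KRT}. Theorem 17 there says that under Condition \ref{C}, for each $\varepsilon>0$, one has $M_\Lambda(\Delta)\le\frac12+\varepsilon$ for some unspecified $\Delta>0$. Theorem 24 says that $M_\Lambda\le\frac12$ for $\Lambda=(a,-a,-b,b)\in\mathbb R^4$. The case $a=b$ goes back to \cite{BIT} and was recently extended to clamped splines in \cite{KRST}. Example 19 of \cite{KRT} shows that dominance can fail for real frequencies. Related Gram matrices of exponential hat functions were studied by Kayumov \cite{Kay} and by Kounchev and Render \cite{KR} in order to bound orthogonal projections. Unique solvability of interpolation with Chebyshevian splines, and elimination without pivoting for totally positive systems, are classical \cite{Sch,dBP}. Our concern is the size of the dominance factors.

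The paper is organized as follows. In Section 2 we reduce the computation of $\theta_\Lambda(\Delta)$ to an explicit elementary function $\chi$ of one variable. Section 3 contains the main result: under Condition \ref{C},
\[
\theta_\Lambda(\Delta)=\max\big\{\tfrac12,\sqrt{\chi(\Delta)}\big\}<1\qquad\text{for every }0<\Delta<\delta .
\]
The weights are explicit, and the factor tends to $1$ as $\Delta\to\delta<\infty$. For real frequencies and arbitrary knots we deduce
\begin{equation}\label{closed}
\theta_\Lambda^2=\max\Big\{\frac14,\ \frac12-\frac{|\lambda_1-\lambda_0|+|\lambda_3-\lambda_2|}{2\,|\lambda_0+\lambda_1-\lambda_2-\lambda_3|}\Big\},
\end{equation}
where the second entry is omitted if its denominator vanishes. Hence $1/\sqrt2$ is the best factor valid for all real frequencies and all knots.

Sections 4 and 5 return to dominance without weights. In Section 4 we make Theorem 17 of \cite{KRT} explicit and remove Condition \ref{C} from it. In Section 5 we extend Theorem 24 of \cite{KRT} to a characterization of all real $\Lambda$ with $M_\Lambda\le\frac12$. We also prove strict dominance for all knots on a set of real frequencies with non-empty interior, although we do not characterize all frequencies with this property. All our estimates of the dominance factors hold for the matrix of clamped interpolation as well.

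\section{The entries of the matrix $R$}

Write
\[
\Lambda=(p-\alpha,\ p+\alpha,\ q-\beta,\ q+\beta),\qquad\kappa=q-p,
\]
\[
s_\xi(t)=\frac{\sinh\xi t}{\xi},\qquad s_0(t)=t,\qquad f=s_\alpha s_\beta .
\]
The signs of $\alpha$ and $\beta$ play no role, and for real $\Lambda$ we take $\alpha,\beta\ge0$. Condition \ref{C} says that $p,q,\alpha^2,\beta^2$ are real. In that case $s_\alpha$ and $s_\beta$ are positive on $(0,\delta)$, and $f(\delta)=0$ if $\delta<\infty$.

The fundamental functions of $L_1$, $L_2$ and $L$ are
\[
\Phi_1(t)=e^{pt}s_\alpha(t),\qquad\Phi_2(t)=e^{qt}s_\beta(t),\qquad\Phi=\Phi_1*\Phi_2,
\]
where $(X*Y)(x)=\int_0^xX(x-t)Y(t)\,dt$. As in \cite{KRT} let
\[
\rho=\frac{\Phi'\Phi_1-\Phi\Phi_1'}{\Phi_1\Phi_2},\qquad\sigma=\frac{\Phi}{\Phi_1\Phi_2}.
\]
From now on we abbreviate, for $h>0$ with $f(h)\neq0$,
\[
a(h)=\rho(h),\quad b(h)=-\rho(-h),\quad u(h)=\sigma(h),\quad v(h)=-\sigma(-h).
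\]

We recall the linear system from \cite[Section 3]{KRT}. Let $f(h_j)\ne0$ for all $j$. On $[t_j,t_{j+1}]$ there is exactly one solution of $Lg=0$ with given values $g(t_i)$ and $\gamma_i=L_1g(t_i)$ for $i=j,j+1$. Let $\ell_j$ be the solution of $L_1\ell_j=0$ that agrees with $g$ at these two knots. Then
\begin{align*}
g'(t_j+)&=\ell_j'(t_j)-b(h_j)\gamma_j-u(h_j)\gamma_{j+1},\\
g'(t_{j+1}-)&=\ell_j'(t_{j+1})+v(h_j)\gamma_j+a(h_j)\gamma_{j+1}.
\end{align*}
The pieces form an $L$-spline exactly when the first derivatives match. So clamped interpolation is equivalent to a system for $\gamma_1,\dots,\gamma_n$ with the tridiagonal matrix
\begin{equation}\label{R}
\widetilde R_{j,j-1}=v(h_{j-1}),\qquad
\widetilde R_{j,j}=a(h_{j-1})+b(h_j),\qquad
\widetilde R_{j,j+1}=u(h_j),
\end{equation}
where terms containing $h_0$ or $h_n$ are read as $0$. For natural splines $\gamma_1=\gamma_n=0$, and the matrix is $R=(\widetilde R_{j,i})_{j,i=2}^{n-1}$.

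\begin{proposition}\label{entries}
Let $\Lambda\in\mathbb C^4$, $h>0$ and $f(h)\ne0$, and put $z=ab-uv$. Then
\begin{gather}
a(h)=\frac1{f(h)}\int_0^he^{-\kappa(h-t)}f(t)\,dt,\quad
b(h)=\frac1{f(h)}\int_0^he^{\kappa(h-t)}f(t)\,dt,\label{ab}\\
u(h)=\frac{e^{-qh}}{f(h)}\int_0^he^{\kappa t}s_\alpha(h-t)s_\beta(t)\,dt,\label{u}\\
v(h)=\frac{e^{ph}}{f(h)}\int_0^he^{\kappa t}s_\alpha(t)s_\beta(h-t)\,dt,\label{v}\\
z(h)=\frac1{f(h)}\int_0^hs_\kappa(h-t)f(t)\,dt.\label{z}
\end{gather}
\end{proposition}

\begin{proof}
As observed in \cite[Theorem 28]{KRT}, the numerator $\rho_0$ of $\rho$ satisfies
\[
\rho_0'-2p\rho_0=\Phi_1L_1\Phi-\Phi L_1\Phi_1=\Phi_1\Phi_2,\qquad\rho_0(0)=0 .
\]
Solving this equation gives the formula for $a$, and $\Phi=\Phi_1*\Phi_2$ gives the one for $u$. Passing from $\Lambda$ to $-\Lambda$ replaces each fundamental function $X(t)$ by $-X(-t)$. It therefore turns $a$ into $b$ and $u$ into $v$, which yields the formulas for $b$ and $v$.

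Put $X_0(t)=s_\alpha(h-t)$, $X_1=s_\alpha$, $Y_0(t)=s_\beta(h-t)$, $Y_1=s_\beta$, and $I_{ik}=\int_0^he^{\kappa t}X_iY_k\,dt$. Then $e^{\kappa h}f(h)^2z(h)=I_{00}I_{11}-I_{01}I_{10}$. We have
\[
X_0(r)X_1(t)-X_0(t)X_1(r)=s_\alpha(h)s_\alpha(t-r),
\]
and similarly for $Y_0,Y_1$. The composition formula for determinants \cite{Kar} gives
\[
I_{00}I_{11}-I_{01}I_{10}=f(h)\iint_{0<r<t<h}e^{\kappa(r+t)}f(t-r)\,dr\,dt .
\]
Now substitute $x=t-r$ and use $\int_0^{h-x}e^{\kappa(2r+x)}dr=e^{\kappa h}s_\kappa(h-x)$.
\end{proof}

Under Condition \ref{C} the functions $a,b,u,v,z$ are therefore positive on $(0,\delta)$. We use the function $\tau(x)=-\sigma(-x)/\rho(x)$ of \cite{KRT} and introduce $\chi$:
\[
\tau(h)=\frac{v(h)}{a(h)},\qquad\tau(-h)=\frac{u(h)}{b(h)},\qquad
\chi(h)=\tau(h)\tau(-h)=1-\frac{z(h)}{a(h)b(h)} .
\]
As $h\to0$ we have $a,b\sim h/3$ and $u,v\sim h/6$. Hence
\begin{equation}\label{chi}
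0<\chi<1\ \text{ on }(0,\delta),\qquad\chi(0+)=\tfrac14 .
\end{equation}
By \eqref{ab} and \eqref{z}, $\chi$ depends on $\Lambda$ only through $\alpha^2$, $\beta^2$ and $|\kappa|$. We also note that for $0<h<\delta$
\begin{equation}\label{tau}
\tau_\Lambda(h)=\frac{e^{qh}\int_0^he^{\kappa t}s_\alpha(t)s_\beta(h-t)\,dt}{\int_0^he^{\kappa t}f(t)\,dt},\qquad
\tau_\Lambda(-h)=\tau_{-\Lambda}(h).
\end{equation}
The upper bound for $M_\Lambda(\Delta)$ in the next statement is \cite[Theorem 14]{KRT}. Estimating a scaled matrix one interval at a time is familiar from finite elements, see Wathen \cite{W}.

\begin{proposition}\label{reduce}
Assume Condition \ref{C} and let $0<\Delta<\delta$. Then
\[
M_\Lambda(\Delta)=\sup_{0<|x|\le\Delta}\tau(x),\qquad
\theta_\Lambda(\Delta)=\sup_{0<h\le\Delta}\sqrt{\chi(h)},
\]
and the same values result if $R$ is replaced by $\widetilde R$. For every partition with $\max h_j\le\Delta$ the weights
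\begin{equation}\label{weights}
w_1=1,\qquad w_{j+1}=w_j\sqrt{\tau(h_j)/\tau(-h_j)}
\end{equation}
satisfy $\mu(R,w)\le\mu(\widetilde R,w)\le\theta_\Lambda(\Delta)$.
\end{proposition}

\begin{proof}
In row $j$ of \eqref{R} compare $v(h_{j-1})w_{j-1}$ with $a(h_{j-1})w_j$, and $u(h_j)w_{j+1}$ with $b(h_j)w_j$. For arbitrary weights this gives
\begin{equation}\label{row}
\mu(R,w)\le\mu(\widetilde R,w)\le\max_{j}\max\Big\{\tau(h_j)\frac{w_j}{w_{j+1}},\ \tau(-h_j)\frac{w_{j+1}}{w_j}\Big\}.
\end{equation}
The choices $w=\mathbf 1$ and \eqref{weights} yield the upper bounds.

For the lower bounds take $n=4$, $h_2=h$ and $h_1=h_3\to0$. Then $R$ tends to
$\left(\begin{smallmatrix}b(h)&u(h)\\ v(h)&a(h)\end{smallmatrix}\right)$.
The two unweighted row quotients of $R$ tend to $\tau(-h)$ and $\tau(h)$. The product of its two weighted row quotients does not depend on $w$ and tends to $\chi(h)$.
\end{proof}

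\section{Weighted diagonal dominance of $R$}

Condition \ref{C} is assumed throughout this section. We shall show that once $\chi$ exceeds a level above $\frac14$, it stays above that level. Put $c_\xi=s_\xi'/s_\xi$ and $c=f'/f=c_\alpha+c_\beta$.

\begin{lemma}\label{lemc}
On $(0,\delta)$ we have $c'<0$, and $c'+\frac12c^2$ is non-increasing.
\end{lemma}

\begin{proof}
Since $c_\xi'=-s_\xi^{-2}=\xi^2-c_\xi^2$, we get $c'<0$ and
\[
c'+\tfrac12c^2=\alpha^2+\beta^2-\tfrac12(c_\alpha-c_\beta)^2 .
\]
By symmetry let $\alpha^2\ge\beta^2$. From $(s_\alpha's_\beta-s_\alpha s_\beta')'=(\alpha^2-\beta^2)f\ge0$ we obtain $c_\alpha\ge c_\beta$. So $s_\alpha/s_\beta$ is non-decreasing with limit $1$ at $0$, whence $s_\alpha\ge s_\beta$. Thus $(c_\alpha-c_\beta)'=s_\beta^{-2}-s_\alpha^{-2}\ge0$, and $(c_\alpha-c_\beta)^2$ is non-decreasing.
\end{proof}

We say that a real function $Y$ on an interval has \emph{property (S)} if $Y(x_1)<0$ implies $Y(x)<0$ for all $x>x_1$ in the interval. Non-increasing functions have this property.

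\begin{lemma}\label{sign}
Let $Y'=PY+Z$ on $(0,T)$, where $P$ and $Z$ are real and continuous. If $Y>0$ near $0$ and $Z$ has property (S), then $Y$ has property (S).
\end{lemma}

\begin{proof}
After multiplication by a positive integrating factor we may assume $P=0$. If $Y(x_1)<0$, then $Z(x_0)<0$ for some $x_0<x_1$. Hence $Y$ decreases on $(x_0,T)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume Condition \ref{C}. Then for every $0<\Delta<\delta$
\[
\theta_\Lambda(\Delta)=\max\big\{\tfrac12,\sqrt{\chi(\Delta)}\big\}<1 .
\]
In particular, $R$ and $\widetilde R$ are strictly diagonally dominant with the weights \eqref{weights} for every partition with $\max h_j<\delta$.
\end{theorem}

\begin{proof}
1. It suffices to show that for each $r\in(\frac14,1)$ the function $F=r-\chi$ has property (S) on $(0,\delta)$. Indeed, if $\chi(h)>\max\{\frac14,\chi(\Delta)\}$ for some $h<\Delta$, then any $r$ strictly between these two numbers gives $F(h)<0<F(\Delta)$. Once this is excluded, the theorem follows from \eqref{chi} and Proposition \ref{reduce}. We may assume $\kappa\ge0$.

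2. By \eqref{ab} and \eqref{z},
\[
a'=1-(c+\kappa)a,\quad b'=1-(c-\kappa)b,\quad z'=\tfrac12(a+b)-cz,\quad b-a=2\kappa z .
\]
Put $\eta=1-\chi=z/(ab)$ and $B=1/b$. Then $1/a=B+2\kappa\eta$, and logarithmic differentiation gives two Riccati equations:
\begin{equation}\label{ric}
\eta'=(B+\kappa\eta)(1-2\eta)+c\eta,\qquad B'=B(c-\kappa-B).
\end{equation}
Fix $r\in(\frac14,1)$ and put $y=1-2r$. Since $F=\eta-(1-r)$, the first equation becomes
\begin{equation}\label{F}
F'=\big[c+\kappa-2B-2\kappa(\eta+1-r)\big]F+G,
\end{equation}
where
\[
G=(1-r)(c-\kappa y)-yB .
\]
As $h\to0$ we have $hc(h)\to2$ and $hB(h)\to3$. Hence $F(h)\to r-\frac14$ and $hG(h)\to4r-1$, so $F$ and $G$ are positive near $0$. By \eqref{F} and Lemma \ref{sign} it remains to prove that $G$ has property (S).

3. For $y=0$ the function $G=c/2$ is decreasing and we are done. For $y\ne0$ put $B_0=(1-r)(c-\kappa y)/y$. Then $G=y(B_0-B)$ and $c-\kappa-B_0=-r(c+\kappa y)/y$. Moreover
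\[
B(c-\kappa-B)=B_0(c-\kappa-B_0)+(B-B_0)(c-\kappa-B-B_0).
\]
The second equation in \eqref{ric} therefore gives
\begin{equation}\label{G}
G'=(c-\kappa-B-B_0)\,G+(1-r)H,\qquad H=c'+\frac ry\,(c^2-\kappa^2y^2).
\end{equation}
Since $c$ decreases and $c(0+)=\infty$, there is $T\in(0,\delta]$ such that $c>\kappa y$ on $(0,T)$ and $c\le\kappa y$ on the possibly empty interval $[T,\delta)$.

4. Let $y>0$. Then $r/y>\frac12$ because $r>\frac14$. On $(0,T)$ the function $c$ is positive and decreasing, so by Lemma \ref{lemc}
\[
H=\Big(c'+\frac12c^2\Big)+\Big(\frac ry-\frac12\Big)c^2-r\kappa^2y
\]
is decreasing there. By Lemma \ref{sign}, $G$ has property (S) on $(0,T)$. On $[T,\delta)$ we have $G\le-yB<0$. Thus $G$ has property (S) on $(0,\delta)$.

5. Let $y<0$. On $(0,T)$ we have $G>-yB>0$. On $[T,\delta)$ we have $c\le\kappa y\le0$, hence $c^2\ge\kappa^2y^2$ and $H\le c'<0$. So if $G(x_1)<0$, then $x_1\ge T$, and by \eqref{G} the product of $G$ with a positive integrating factor decreases on $[x_1,\delta)$. Again $G$ has property (S).
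\end{proof}

\begin{theorem}\label{real}
Formula \eqref{closed} holds for every $\Lambda\in\mathbb R^4$. In particular
\[
\tfrac12\le\theta_\Lambda\le\tfrac1{\sqrt2}.
\]
We have $\theta_\Lambda=\frac12$ if and only if $|\kappa|\le2(\alpha+\beta)$, and $\theta_\Lambda=1/\sqrt2$ if and only if $\lambda_0=\lambda_1\ne\lambda_2=\lambda_3$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} we only need the limit of $\chi$ at infinity. Let $\kappa\ge0$ and $\nu=\alpha+\beta$. The function $c$ decreases to $\nu$. Hence, as $h\to\infty$,
\[
\frac{f(h-x)}{f(h)}=\exp\Big(-\int_{h-x}^hc\Big)\quad\text{increases to}\quad e^{-\nu x}.
\]
Substitute $x=h-t$ in \eqref{ab} and \eqref{z} and use monotone convergence. For $\kappa>0$ we get $1/a\to\nu+\kappa$ and $1/b\to\max\{\nu-\kappa,0\}$. Therefore
\[
\chi=1-\frac1{2\kappa}\Big(\frac1a-\frac1b\Big)\longrightarrow\max\Big\{0,\ \frac12-\frac{\nu}{2\kappa}\Big\}.
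\]
For $\kappa=0<\nu$ we get $a=b\to1/\nu$ and $z\to1/\nu^2$, so $\chi\to0$. For $\kappa=\nu=0$ we have $\chi\equiv\frac14$. This proves \eqref{closed}, and the other assertions follow from it.
\end{proof}

The next result shows that the algorithm can be run without computing the weights.

\begin{corollary}\label{algo}
Assume Condition \ref{C} and $\max h_j\le\Delta<\delta$. Let $\theta=\theta_\Lambda(\Delta)$, and let $S$ be $R$ or $\widetilde R$. Then the pivots $\pi_j$ of Gaussian elimination without row exchanges satisfy
\[
(1-\theta^2)S_{j,j}\le\pi_j\le S_{j,j}.
\]
So the natural and the clamped interpolant exist, are unique, and are obtained with $O(n)$ arithmetic operations and evaluations of elementary functions. After diagonal scaling of rows and columns, $S$ has condition number at most $(1+\theta)/(1-\theta)$ in the maximum norm. For real $\Lambda$ and all knots, $\pi_j\ge\frac12S_{j,j}$ and this condition number is at most $3+2\sqrt2$.
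\end{corollary}

\begin{proof}
The first pivot is a diagonal entry, so it satisfies $\pi_j\ge b(h_j)$. Whenever $\pi_j\ge b(h_j)$, the next pivot $\pi_{j+1}=S_{j+1,j+1}-u(h_j)v(h_j)/\pi_j$ satisfies
\[
S_{j+1,j+1}\ge\pi_{j+1}\ge(1-\chi(h_j))\,a(h_j)+b(h_{j+1}).
\]
Induction gives the pivot bounds. Let $W=\operatorname{diag}(w_j)$ with the weights \eqref{weights}, and let $D$ be the diagonal part of $S$. Then $W^{-1}D^{-1}SW=I+J$ with $\|J\|_\infty\le\theta$, and the Neumann series bounds the inverse. For real $\Lambda$ use Theorem \ref{real}.
\end{proof}

The restriction $\Delta<\delta$ is sharp in the following sense.

\begin{proposition}
Assume Condition \ref{C} and $\delta<\infty$. Then $\theta_\Lambda(\Delta)\to1$ as $\Delta\uparrow\delta$. If in addition $\alpha^2\ne\beta^2$, then for every $\Delta>\delta$ there is a partition with $\max h_j<\Delta$ for which $R$ is well defined and singular.
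\end{proposition}

\begin{proof}
At $h=\delta$ the integrals in \eqref{ab} and \eqref{z} are positive, while $f(\delta)=0$. Hence $z/(ab)\to0$ and $\chi\to1$. If $\alpha^2\ne\beta^2$, then $f$ changes sign at $\delta$, so $a(h_1)<0$ for $h_1$ slightly larger than $\delta$. The function $b$ maps $(0,\delta)$ onto $(0,\infty)$. Choose $h_2\in(0,\delta)$ with $b(h_2)=-a(h_1)$ and take $n=3$. Then $R=0$.
\end{proof}

\begin{example}
Biharmonic polysplines on annuli in $\mathbb R^d$, $d\ge2$, lead in the variable $t=\log|x|$ to
\[
\Lambda=(2-d-k,\ k,\ 4-d-k,\ k+2),\qquad k=0,1,2,\dots,
\]
see \cite{K}. Here $\kappa=2$ and $\alpha+\beta=2k+d-2$. So $\theta_\Lambda=\frac12$, exactly as for cubic splines, for all $(k,d)\ne(0,2)$. In the remaining case $\theta_\Lambda=1/\sqrt2$.
\end{example}

\begin{example}
A clamped interpolant does not depend on the order of the frequencies. Real frequencies can be ordered so that $\lambda_0\le\lambda_2\le\lambda_1\le\lambda_3$, and then $|\kappa|\le\alpha+\beta$. Hence every clamped problem with real frequencies has a tridiagonal system with weighted factor at most $\frac12$.
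\end{example}

\section{Explicit step sizes in the general case}

Without weights, a common shift of the frequencies matters: by \eqref{tau}, a real shift by $\xi$ multiplies $\tau(x)$ by $e^{\xi x}$. This accounts for the exponential factors below. Put
\[
m=\max\{|\Re p|,|\Re q|\},\qquad\omega=\max_{i,k}|\Im(\lambda_i-\lambda_k)| .
\]

\begin{theorem}\label{unw}
Assume Condition \ref{C}, let $0<\Delta<\delta$, and put $\Lambda_0=(-\alpha,\alpha,-\beta,\beta)$. Then
\[
M_\Lambda(\Delta)\le e^{m\Delta}\max\big\{\tfrac12,\tau_{\Lambda_0}(\Delta)\big\}.
\]
For real $\Lambda$ and all $\Delta>0$ we have $M_\Lambda(\Delta)\le\frac12e^{m\Delta}$, with equality if $\lambda_0=\dots=\lambda_3$.
\end{theorem}

\begin{proof}
Let $0<h\le\Delta$. The quotient $s_\beta(h-t)/s_\beta(t)$ decreases on $(0,h)$, since its derivative is $-s_\beta(h)/s_\beta(t)^2$. If $\kappa\ge0$, then $e^{\kappa t}$ is non-decreasing. Chebyshev's integral inequality for the measure $f(t)\,dt$, applied to \eqref{tau}, gives $\tau_\Lambda(h)\le e^{qh}\tau_{\Lambda_0}(h)$. If $\kappa<0$, the bounds $e^{\kappa h}\le e^{\kappa t}\le1$ give $\tau_\Lambda(h)\le e^{ph}\tau_{\Lambda_0}(h)$. The same applies to $-\Lambda$, so
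\[
\tau_\Lambda(\pm h)\le e^{mh}\tau_{\Lambda_0}(h).
\]
The function $\tau_{\Lambda_0}$ is even, hence equal to $\sqrt{\chi_{\Lambda_0}}$. The estimates now follow from Proposition \ref{reduce} and from Theorems \ref{main} and \ref{real} for $\Lambda_0$. For $\Lambda=(p,p,p,p)$ we have $\tau(x)=\frac12e^{px}$.
\end{proof}

Next we drop Condition \ref{C}.

\begin{theorem}\label{complex}
Let $\Lambda\in\mathbb C^4$ be arbitrary and let $\Delta>0$ satisfy $\omega\Delta<\pi/4$. Then, for $R$ and for $\widetilde R$,
\[
M_\Lambda(\Delta)\le\frac{e^{m\Delta}}{2\cos2\omega\Delta},\qquad
\theta_\Lambda(\Delta)\le\frac{\theta_{\Re\Lambda}}{\cos2\omega\Delta}.
\]
In particular $\theta_\Lambda(\Delta)<1$ if $\omega\Delta<\pi/8$, whatever the real parts of the frequencies are.
\end{theorem}

\begin{proof}
Mark the quantities belonging to $\Re\Lambda$ by a circle, and let $0<h\le\Delta$. We have $|\Im\kappa|\le\omega$ and $|\Im\alpha|+|\Im\beta|\le\omega$. Since $s_\xi(t)=\frac12\int_{-t}^te^{\xi x}dx$, we get $|s_\xi(t)|\le s_{\Re\xi}(t)$ for $t\ge0$, and
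\begin{equation}\label{double}
f(t)=\frac14\int_{-t}^t\int_{-t}^te^{\alpha x+\beta x'}dx\,dx' .
\end{equation}
The integrand has argument at most $\omega t$ in absolute value. Hence $f(h)\ne0$ and $|\arg f(h)|\le\omega h$. Put $K=f^\circ(h)/|f(h)|$. By \eqref{u} and \eqref{v},
\[
|u(h)|\le Ku^\circ(h),\qquad|v(h)|\le Kv^\circ(h).
\]
Now insert \eqref{double} into the integrals in \eqref{ab}. The resulting integrands, including the factor $1/f(h)$, have arguments bounded by $\omega h+\omega(h-t)+\omega t=2\omega h$. Thus
\[
\Re a(h)\ge Ka^\circ(h)\cos2\omega\Delta,\qquad\Re b(h)\ge Kb^\circ(h)\cos2\omega\Delta .
\]
Since $|\widetilde R_{j,j}|\ge\Re a(h_{j-1})+\Re b(h_j)$, estimate \eqref{row} holds with $\tau^\circ/\cos2\omega\Delta$ in place of $\tau$. Take $w=\mathbf 1$ and the weights \eqref{weights} of $\Re\Lambda$ in turn, and apply Theorems \ref{unw} and \ref{real} to $\Re\Lambda$.
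\end{proof}

So the conclusion $M_\Lambda(\Delta)\le\frac12+\varepsilon$ of \cite[Theorem 17]{KRT} holds for every complex $\Lambda$ as soon as $\omega\Delta<\pi/4$ and $e^{m\Delta}\le(1+2\varepsilon)\cos2\omega\Delta$.

\section{Real exponents which need no weights}

In this section $\Lambda$ is real, the knots are arbitrary, and $t\ge0$. By Proposition \ref{reduce} and \eqref{tau} we have to study $\tau(h)$, $h>0$, for both $\Lambda$ and $-\Lambda$. The passage to $-\Lambda$ changes the signs of $p$ and $q$ and keeps $\alpha$ and $\beta$. We begin with cases in which weights are indispensable.

\begin{proposition}\label{unbounded}
If $\lambda_2\lambda_3>0$, or if $\lambda_2\lambda_3<0<\lambda_0\lambda_1$, then $M_\Lambda=\infty$.
\end{proposition}

\begin{proof}
For $\xi\ge0$ we have $s_\xi(t)\le te^{\xi t}$, and $s_\xi(t)\ge s_\xi(1)e^{\xi(t-1)}$ when $t\ge1$. Hence \eqref{tau} gives
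\[
\lim_{h\to\infty}\frac{\log\tau(h)}h=\max\{q+\kappa+\alpha,\ q+\beta\}-\max\{\kappa+\alpha+\beta,\ 0\}.
\]
In the first case we may assume $q>\beta$. Then $q+\kappa+\alpha>\kappa+\alpha+\beta$ and $q+\beta>0$. In the second case $|q|<\beta$, and we may assume $p>\alpha$. Then $q+\beta$ exceeds both $0$ and $\kappa+\alpha+\beta$. In either case the limit is positive.
\end{proof}

For upper bounds we remove the integrals from $\tau$. Put $\varphi_\xi=s_\xi'-qs_\xi$ and $\psi=s_\beta'+qs_\beta$, and for $M>0$ let
\[
E_M(t)=M\big[2\varphi_\alpha(t)\varphi_\beta(t)+(\beta^2-q^2)f(t)\big]-e^{pt}\psi(t).
\]

\begin{lemma}\label{lemE}
For $h>0$,
\begin{equation}\label{E}
(M-\tau(h))\int_0^he^{\kappa t}f(t)\,dt=\int_0^he^{\kappa x}\int_0^xe^{q(x-t)}s_\alpha(x-t)E_M(t)\,dt\,dx .
\end{equation}
Moreover $\varphi_\xi(t)\ge e^{-qt}$ if $\xi\ge|q|$, and $\psi(t)\le e^{2qt}\varphi_\beta(t)$ if $0\le q\le\beta$ or $|q|=\beta$.
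\end{lemma}

\begin{proof}
Let $X(t)=e^{qt}s_\alpha(t)$, and let $N(h)$ be the numerator in \eqref{tau}. Then $e^{-\kappa t}N=X*(e^{pt}s_\beta)$. Applying $d/dt+\kappa$ gives $e^{-\kappa t}N'=X*(e^{pt}\psi)$. Next, $X$ is the fundamental function of $(d/dt-q)^2-\alpha^2$, and this operator maps $f$ to
\[
s_\alpha\big[(\beta^2+q^2)s_\beta-2qs_\beta'\big]+2s_\alpha'\varphi_\beta=2\varphi_\alpha\varphi_\beta+(\beta^2-q^2)f .
\]
As $f(0)=f'(0)=0$, it follows that $Mf-e^{-\kappa t}N'=X*E_M$. Multiply by $e^{\kappa t}$ and integrate to obtain \eqref{E}.

From $(d/dt\pm q)(s_\xi'\mp qs_\xi)=(\xi^2-q^2)s_\xi$ we get
\[
s_\xi'(t)\mp qs_\xi(t)=e^{\mp qt}\Big(1+(\xi^2-q^2)\int_0^te^{\pm qx}s_\xi(x)\,dx\Big).
\]
This gives the first inequality. It also gives
\[
e^{2qt}\varphi_\beta(t)-\psi(t)=2(\beta^2-q^2)e^{qt}\int_0^t\sinh(qx)s_\beta(x)\,dx,
\]
which proves the second.
\end{proof}

The following characterization is the main result of this section.

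\begin{theorem}\label{half}
Let $\Lambda\in\mathbb R^4$. The inequality $R_{j,j-1}+R_{j,j+1}\le\frac12R_{j,j}$ holds in all rows and for all partitions if and only if
\[
\lambda_0+\lambda_1+3(\lambda_2+\lambda_3)=0
\]
and at least one of the following conditions is satisfied:
\begin{enumerate}
\item[a)] $\lambda_0\lambda_1\le0$ and $\lambda_2\lambda_3\le0$;
\item[b)] $\lambda_2\lambda_3=0$ and $|\lambda_1-\lambda_0|\ge|\lambda_3-\lambda_2|$.
\end{enumerate}
The same equivalence holds for $\widetilde R$.
\end{theorem}

\begin{proof}
The linear relation reads $p=-3q$. Condition a) reads $|p|\le\alpha$, $|q|\le\beta$, and b) reads $|q|=\beta\le\alpha$. All three are invariant under $\Lambda\mapsto-\Lambda$.

1. Assume $M_\Lambda\le\frac12$. By \eqref{E}, $E_{1/2}$ cannot be negative throughout an interval $(0,\varepsilon)$, either for $\Lambda$ or for $-\Lambda$. Since $E_{1/2}(t)=-(p+3q)t+O(t^2)$, we get $p=-3q$. With this value of $p$,
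\[
E_{1/2}(t)=\tfrac12(\alpha^2+\beta^2-2q^2)t^2+O(t^3),
\]
so $\alpha^2+\beta^2\ge2q^2$. By Proposition \ref{unbounded}, either a) holds or $|q|=\beta$. In the latter case $\alpha\ge\beta$, which is b).

2. Conversely, let $p=-3q$ and assume a) or b). Then $\alpha,\beta\ge|q|$, and by \eqref{E} it suffices to prove $E_{1/2}\ge0$. If $q\ge0$ or $|q|=\beta$, Lemma \ref{lemE} gives
\[
E_{1/2}\ge\varphi_\alpha\varphi_\beta-e^{-3qt}\psi\ge(\varphi_\alpha-e^{-qt})\varphi_\beta\ge0 .
\]

3. There remains the case $q=-r$ with $0<r<\beta$ and $\alpha\ge3r$. Here
\[
E_{1/2}=(s_\alpha'+rs_\alpha)(s_\beta'+rs_\beta)+\tfrac12(\beta^2-r^2)s_\alpha s_\beta-e^{3rt}(s_\beta'-rs_\beta)
\]
is non-decreasing in $\alpha$, so we may take $\alpha=3r$. Then $e^{3rt}=s_\alpha'+3rs_\alpha$, and for $t>0$
\[
E_{1/2}=f\cdot\big[2r(c_\alpha-c_\beta)+\tfrac12(\beta^2+7r^2)\big].
\]
The inequalities $1\le x\coth x\le1+x$ for $x>0$ give $c_\alpha-c_\beta\ge-\beta$. Hence the bracket is at least $\frac12\big[(\beta-2r)^2+3r^2\big]>0$.
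\end{proof}

The vectors $(a,-a,-b,b)$ of \cite[Theorem 24]{KRT} form the slice $p=q=0$ of the three-parameter family a). That family also contains the vector $(-1,4,-2,1)$ of \cite[Example 25]{KRT}. The vector $(1,2,-1,0)$ satisfies b) but not a).

If we ask only for strict dominance, the linear relation between the frequencies is no longer needed.

\begin{theorem}
Let $\Lambda\in\mathbb R^4$ satisfy $\lambda_0\lambda_1\le0$, $\lambda_2\lambda_3\le0$ and
\[
|\lambda_0+\lambda_1+4(\lambda_2+\lambda_3)|\le|\lambda_1-\lambda_0| .
\]
Then $R$ and $\widetilde R$ are strictly diagonally dominant, without weights, for all partitions.
\end{theorem}

\begin{proof}
The assumptions read $|p|\le\alpha$, $|q|\le\beta$ and $|p+4q|\le\alpha$, and they are invariant under $\Lambda\mapsto-\Lambda$. By \eqref{row} and \eqref{E} it suffices to prove $E_1>0$.

If $q\le0$, then $\psi\le\varphi_\beta$ and $2\varphi_\alpha\ge2\cosh\alpha t>e^{pt}$. Hence $E_1\ge(2\varphi_\alpha-e^{pt})\varphi_\beta>0$.

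If $q>0$, then $\alpha\ge2q$, and convexity of the exponential function gives
\[
2\varphi_\alpha(t)>\Big(1-\frac q\alpha\Big)e^{\alpha t}+\frac q\alpha e^{-\alpha t}\ge e^{(\alpha-2q)t}\ge e^{(p+2q)t}.
\]
By Lemma \ref{lemE}, $E_1\ge(2\varphi_\alpha-e^{(p+2q)t})\varphi_\beta>0$.
\end{proof}

\end{document}
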